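# Limits to the Flexibility of Mixtures of Factor Analyzers in Bayesian Density Estimation and Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Sarkar, Pati, Mallick and Carroll (2014) model the unknown densities in $p$-dimensional deconvolution by Dirichlet mixtures of factor analyzers. As implemented, the components have $q<p$ factors and share one idiosyncratic covariance matrix. Those authors prove that Kullback-Leibler neighborhoods have positive prior mass. We determine how large this mass can be.

Suppose that the true density has a power tail of index $\nu>2$, a power singularity of index $a<p$, or both. An absent feature is given index $\infty$. Then a neighborhood of size $\delta$ has mass at most $\exp\{-\delta^{-\theta+o(1)}\}$, where $\theta=\max\{2/a,(p-q)(1/a+1/\nu)\}$.

Suppose further that $q\le p/2$ and that the prior on the number of components has tails no lighter than Poisson. The bound is then attained on a class of normal scale mixtures containing the multivariate $t$ and, for $p\ge3$, the multivariate Laplace laws. With direct observations from these laws, the Hellinger contraction rate is exactly $n^{-1/(2+2\theta)+o(1)}$. In deconvolution with a normal mixture signal and independent $t_\nu$ errors, the density of the proxies is learned at the exact rate $n^{-\nu/\{2(\nu+p-q)\}+o(1)}$, whereas inverse Wishart mixtures achieve $n^{-1/2+o(1)}$. The matching construction is a cubature formula for subspaces built from rational division algebras.

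**Some Key Words:** Cubature, Division algebras, Heavy tails, Latent factor analyzers, Lower bounds, Measurement errors, Posterior contraction.

**Short Title:** Exact Rates for Mixtures of Factor Analyzers

## 1 Introduction

Multivariate normal mixtures have many covariance parameters. A standard remedy is to give each component a few factors and to let all components share a diagonal residual covariance (Ghahramani and Hinton, 1996). Sarkar, et al. (2014) brought such mixtures of latent factor analyzers (MLFA) to deconvolution, where they were numerically more stable than mixtures with inverse Wishart priors (MIW). Their support theorems treat the two priors alike, and they left posterior asymptotics open. They also observed that MLFA fits tend to flatten the peak of a multivariate Laplace density.

This article shows that the two priors differ by powers of the sample size. An MLFA component is concentrated near a $q$-dimensional plane, in a slab whose thickness is common to all components. A peak anywhere forces every slab to be thin, and a heavy tail forces the slabs to fill a large ball. The two costs multiply. This gives lower bounds for every $q<p$. When $q\le p/2$, we prove matching upper bounds for a class that contains every latent and error density simulated by Sarkar, et al. (2014).

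The literature on rates for normal mixtures mostly concerns upper bounds. Ghosal and van der Vaart (2001) obtained nearly parametric rates for univariate mixtures with scales in a compact interval. Shen, et al. (2013) treated smooth multivariate densities with exponential tails. Naulet and Rousseau (2016) compared upper bounds for location and location-scale mixtures in regression with heavy tailed designs. Chakraborty and Dunson (2026) studied minimax rates when the true density itself has a factor structure.

The closest work is that of Canale and De Blasi (2017). They proved consistency for location-scale mixtures, including factor analyzers with component specific residual variances. They also gave upper bounds on the rate for bounded, light tailed densities, and noted that heavy tails call for a different approximation scheme. We know of no earlier exact nonparametric contraction exponent for mixtures of factor analyzers. Our passage from prior mass to posterior rates follows Ghosal, et al. (2000) and Castillo (2008).

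The main difficulty is to attain the lower bound. About $R^{p-q}$ parallel slabs of unit thickness fill a ball of radius $R$. Their means have size $R$, however, and the normal prior charges about $R^2$ in log probability for each. We therefore use slabs that pass near one point, and their overlaps must be extremely even. In special dimensions, Hopf fibrations supply even families of subspaces and are used to construct designs; see Lindblad (2023), and Bachoc and Ehler (2013) for related cubature problems. No such fibration exists for $(p,q)=(6,3)$.

We obtain $R^{p-q+o(1)}$ suitable subspaces for all $q\le p/2$ from lattices of matrices whose determinants stay away from zero. Such lattices are familiar in space-time coding (Oggier, et al., 2006). Our use of them is a noncommutative analogue of the cubature of Frolov (1976).

Section 2 specifies the priors and the true densities. Section 3 bounds the prior mass, and Section 4 gives the posterior rates. Section 5 works out the $t$ and Laplace cases, and Section 6 discusses the scope of the results. All proofs are in the Supplementary Materials.

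## 2 Deconvolution Models

For subjects $i=1,\dots,n$ and a fixed number $m\ge1$ of replicates, the proxies are
$$W_{ij}=X_i+\epsilon_{ij}\in\mathbb R^p,\qquad j=1,\dots,m. \tag{1}$$
The variables $X_i\sim f_X$ and $\epsilon_{ij}\sim f_\epsilon$ are all independent, so that $f_W=f_X*f_\epsilon$. The dimension $p\ge2$ is fixed.

We write $\phi_\Sigma$ for the centered normal density with covariance $\Sigma$, $\|\cdot\|$ for the operator norm, and $\mathrm{KL}$ for the Kullback-Leibler divergence. The squared Hellinger distance $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ is at most $\|f-g\|_1$ and at most $\mathrm{KL}(f,g)$. Positive constants $c,C$ may change from line to line.

### 2.1 The Priors

Each unknown density is modeled as
$$f(z)=\sum_{k=1}^K\pi_k\,\phi_{\Sigma_k}(z-\mu_k),\qquad K\sim P_0,\qquad(\pi\mid K)\sim\mathrm{Dir}(\alpha/K,\dots,\alpha/K).$$
Let $\tilde\mu_k$ be independent draws from a fixed nonsingular normal law. For $f_X$, $\mu_k=\tilde\mu_k$. For $f_\epsilon$, the normal law is centered and the means are conditioned on $\sum_k\pi_k\mu_k=0$. Equivalently,
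$$\mu_k=\tilde\mu_k-\pi_k|\pi|^{-2}\textstyle\sum_j\pi_j\tilde\mu_j. \tag{2}$$
Our results cover both versions. Whenever (2) is used, the true density is assumed to have mean zero.

Under MIW, the $\Sigma_k$ are independent inverse Wishart matrices. Under MLFA,
$$\Sigma_k=\Lambda_k\Lambda_k^{\rm T}+\Omega,\qquad\Omega=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2).$$
The $\sigma_j^2$ are independent inverse gamma variables. The $p\times q$ matrices $\Lambda_k$, with $1\le q<p$, are independent draws from the prior of Bhattacharya and Dunson (2011), truncated at $q$ columns. The default in Sarkar, et al. (2014) is $q=\max\{2,\lfloor(p+1)/2\rfloor\}$, which equals $p/2$ for even $p\ge4$. All hyper-parameters are fixed but arbitrary.

We assume that
$$P_0(K)\ge\exp\{-CK\log(2K)\}\quad\text{for all }K\ge1, \tag{3}$$
which allows shifted Poisson and geometric priors. The prior on $f$ is denoted by $\Pi$.

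### 2.2 The True Densities

Let $a\in(0,p)\cup\{\infty\}$ and $\nu\in(2,\infty]$, with $1/\infty=0$. Our general lower bounds need only the following.

**Conditions 1.**

1. If $\nu<\infty$, then $f_0(z)\ge c|z|^{-p-\nu}$ for all large $|z|$.
2. If $a<\infty$, then $f_0(z)\asymp|z-z_0|^{a-p}$ near some point $z_0$.

For the matching bounds, let $\gamma_b\sim\chi^2_b/b$, with $\gamma_\infty=1$. Let $e_{a,\nu}$ be the density of $Y^{1/2}\zeta$, where $Y=\gamma_a/\gamma'_\nu$, $\zeta\sim\phi_I$, and the three variables are independent. The normal, $t_\nu$ and Laplace laws have $(a,\nu)=(\infty,\infty)$, $(\infty,\nu)$ and $(2,\infty)$, respectively.

Define $\mathcal G(a,\nu)$ as the class of finite mixtures, with positive weights, of nonsingular affine images of densities $e_{a_j,\nu_j}$. The indices lie in the above ranges, with $\min_ja_j=a$ and $\min_j\nu_j=\nu$.

Unless $Y\equiv1$, its density $g_Y$ is of order $y^{a/2-1}$ at zero and $y^{-\nu/2-1}$ at infinity. An infinite index gives exponential decay in $1/y$ or $y$ instead. Integration over $y$ shows that members of $\mathcal G(a,\nu)$ satisfy Conditions 1. It also shows that they are bounded if $a=\infty$, and of exact order $|z|^{-p-\nu}$ at infinity if $\nu<\infty$.

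## 3 Model Flexibility

For MLFA, put $d=p-q$ and $\bar d=\max(d,\lceil p/2\rceil)$. For MIW, put $d=\bar d=0$. Define
$$\theta=\max\Big(\frac2a,\ \frac da+\frac d\nu\Big),\qquad\bar\theta=\max\Big(\frac2a,\ \frac da+\frac{\bar d}\nu\Big). \tag{4}$$
Thus $\theta=\bar\theta$ for MIW, for MLFA with $q\le p/2$, and for every $q$ when $\nu=\infty$.

We first describe where the prior puts its mass. Write $\Sigma_k=\Gamma_k+\Omega$, where $\Omega=0$ under MIW. For an integer $M\ge2$, call the $\min(K,M)$ components of largest weight *leading*. For $0<\delta<1/2$, let $\mathcal C(M,\delta)$ consist of the mixtures whose other components have total weight at most $\delta$, and whose leading components satisfy
$$|\mu_k|^2\le M,\qquad\Sigma_k\succeq I/M,\qquad\log(2+\|\Omega\|)+\textstyle\sum_{k\text{ leading}}\log(2+\|\Gamma_k\|)\le C_0M.$$

**Lemma 1.** *For a sufficiently large constant $C_0$, $\Pi\{\mathcal C(M,\delta)^c\}\le C\delta^{-1}e^{-cM}$, uniformly over all priors $P_0$. The densities in $\mathcal C(M,\delta)$ are covered by $\exp\{CM\log(M/\delta)\}$ balls of $L_1$ radius $3\delta$.*

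The next lemma shows that a good approximation requires a large $M$, even after convolution.

**Lemma 2.** *Let $\delta$ be sufficiently small and put $\ell=\log(1/\delta)$.*

1. *Let $f_0$ satisfy Conditions 1. If $f\in\mathcal C(M,\delta)$ and $h^2(f_0,f)\le\delta$, then $M\ge c\,\delta^{-\theta}\ell^{-d}$.*
2. *Let $f_0(z)\asymp|z|^{-p-\nu}$ at infinity. If $f_1,f_2\in\mathcal C(M,\delta)$ are MLFA densities and $h^2(f_0,f_1*f_2)\le\delta$, then $M\ge c\,\delta^{-d/\nu}\ell^{-d}$.*

For the converse, fix $\eta\in(0,1/2)$ and put $T=\delta^{-\eta}$. Constants may depend on $\eta$, but the exponent in $T^{O(1)}$ depends only on $p$. Let $P_V$ denote orthogonal projection onto a subspace $V$.

**Lemma 3.** *Let $1\le q\le p/2$, let $\delta$ be sufficiently small, and let $1\le R\le1/\delta$. There are at most $R^{p-q}T^{O(1)}$ subspaces $V_k$ of dimension $q$, and probabilities $w_k$, such that*
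$$\Big\|\sum_kw_k\,\phi_{sI+vP_{V_k}}-E_V\,\phi_{sI+vP_V}\Big\|_1\le\delta\qquad(1\le s\le2,\ 0<v\le R^2).$$
*Here $V$ is a uniformly distributed $q$-dimensional subspace.*

The subspaces form a manifold of dimension $q(p-q)$, so a grid of mesh $1/R$ would have about $R^{q(p-q)}$ points. Lemma 3 needs essentially no more slabs than it takes to cover the ball.

**Lemma 4.** *Let $f_0\in\mathcal G(a,\nu)$, $\sigma=\delta^{1/a}/T$ and $R=T\delta^{-1/\nu}$. For small $\delta$, there is a normal mixture $g$ with $K\le\sigma^{-d}R^{\bar d}T^{O(1)}$ components and the same mean as $f_0$, such that:*

1. *$\|f_0-g\|_1\le C\delta$.*
2. *$|\mu_k|\le CT$ and $\sigma^2I\preceq\Sigma_k\preceq CR^2I$. Under MLFA, $\Sigma_k-\sigma^2I$ has rank at most $q$.*
3. *For every $z$, some $k$ has $\pi_k\ge\delta^C$ and $(z-\mu_k)^{\rm T}\Sigma_k^{-1}(z-\mu_k)\le C(1+|z|^2/R^2)$.*

These results quantify the support statement in Lemma 2 of Sarkar, et al. (2014).

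**Theorem 1.** *Fix $\eta>0$ and let $\delta$ be sufficiently small.*

1. *If $f_0$ satisfies Conditions 1 and $\theta>0$, then $\Pi\{h^2(f_0,f)\le\delta\}\le\exp(-\delta^{-\theta+\eta})$. This does not require (3).*
2. *If $f_0\in\mathcal G(a,\nu)$, then $\Pi\{\mathrm{KL}(f_0,f)\le\delta\}\ge\exp(-\delta^{-\bar\theta-\eta})$.*

*In particular, if $f_0\in\mathcal G(a,\nu)$ and $\theta=\bar\theta>0$, both neighborhoods have mass $\exp\{-\delta^{-\theta+o(1)}\}$.*

## 4 Posterior Inference

We say that a statement holds *a posteriori* if its posterior probability tends to one, in probability under the true law. We begin with direct observations. Let $\hat f_i$ be the posterior mean density based on the first $i$ observations, and let
$$\mathcal R_n=n^{-1}\textstyle\sum_{i=0}^{n-1}E\,\mathrm{KL}(f_0,\hat f_i).$$

**Theorem 2.** *Let the data be $n$ independent draws from $f_0$, and fix $\eta>0$.*

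1. *If $f_0$ satisfies Conditions 1 and $\theta>0$, then $\mathcal R_n\ge n^{-1/(1+\theta)-\eta}$ for large $n$. This does not require (3).*
2. *If $f_0\in\mathcal G(a,\nu)$, then $\mathcal R_n\le n^{-1/(1+\bar\theta)+\eta}$ for large $n$, and $h^2(f_0,f)\le n^{-1/(1+\bar\theta)+\eta}$ a posteriori.*
3. *If $f_0\in\mathcal G(a,\nu)$ and $\theta=\bar\theta>0$, then $h^2(f_0,f)\ge n^{-1/(1+\theta)-\eta}$ a posteriori.*

Part 1 shows that posterior averaging does not remove the loss in average risk. We next return to deconvolution. Theorem 1 of Sarkar, et al. (2014) places the true density of the proxies in the support of the prior. The following result gives the speed at which the posterior approaches it.

**Theorem 3.** *In model (1), let $f_{0X}\in\mathcal G(a_X,\nu_X)$ and $f_{0\epsilon}\in\mathcal G(a_\epsilon,\nu_\epsilon)$, the latter with mean zero. Give $f_X$ and $f_\epsilon$ independent priors, either both MIW or both MLFA with the same $q\le p/2$. Fix $\eta>0$.*

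1. *Suppose that $a_X=a_\epsilon=\infty$ and $\nu=\min(\nu_X,\nu_\epsilon)<\infty$. Under MLFA, a posteriori,*
$$n^{-\nu/(\nu+p-q)-\eta}\le h^2(f_{0W},f_W)\le n^{-\nu/(\nu+p-q)+\eta}.$$
*Under MIW, $h^2(f_{0W},f_W)\le n^{-1+\eta}$ a posteriori.*
2. *For general indices, compute $\theta_X$ and $\theta_\epsilon$ from (4). If $\theta_X\ge\theta_\epsilon$ and $\theta_X>0$, then $h^2(f_{0X},f_X)\ge n^{-1/(1+\theta_X)-\eta}$ a posteriori. The same holds with $X$ and $\epsilon$ interchanged. This part also holds when $W_{ij}=X_i+S(X_i)\epsilon_{ij}$ for a known nonsingular matrix function $S$.*

## 5 Example

Sarkar, et al. (2014) simulated $t_6$ and Laplace laws. They reported results for $p=4$ and mentioned trials with $p=6,8,10$. With their default $q=p/2$, Theorem 2 gives the Hellinger rate $n^{-r+o(1)}$ for direct observations, with $r$ as follows.

| True density | MIW | MLFA, $p=4$ | MLFA, $p=6$ | MLFA, $p=8$ | MLFA, $p=10$ |
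|---|---|---|---|---|---|
| $t_6$ | at least $1/2$ | $3/8$ | $1/3$ | $3/10$ | $3/11$ |
| Laplace | $1/4$ | $1/4$ | $1/5$ | $1/6$ | $1/7$ |

By Theorem 3, the first row also applies to $f_W$ when $f_{0X}$ is a finite normal mixture and the errors are independent $t_6$ vectors.

The exponents do not depend on the true scale matrix. In particular, MLFA incurs these losses even when that matrix is diagonal. For the Laplace law with $p=4$ the two priors tie, because the cost of one small variance equals the cost of the slabs.

## 6 Discussion

The loss comes from combining a shared $\Omega$ with fewer than $p$ factors. The MIW approximation in Lemma 4 has $\Sigma_k\succeq\sigma^2I$, so it is also of MLFA form with $q=p$. For that choice the same proofs give the MIW exponents.

Our bounds concern the exact posteriors of specific priors in a fixed dimension, and are not minimax bounds. They do not conflict with the finite sample advantage in integrated squared error that Sarkar, et al. (2014) often found for MLFA.

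Two gaps remain. First, when $q>p/2$ and $\nu<\infty$, we only locate the prior mass exponent between $\theta$ and $\bar\theta$. For the default $q$ in odd dimensions, these differ by at most $1/\nu$. Second, part 2 of Theorem 3 is only a lower bound, since inverting the convolution can cost more.

## Supplementary Materials

Sections S.1 and S.2 prove Lemmas 1 and 2. Sections S.3 and S.4 construct the cubature formula and the approximating mixtures. Sections S.5 and S.6 prove the theorems.

## References

Bachoc, C. and Ehler, M. (2013). Tight $p$-fusion frames. *Applied and Computational Harmonic Analysis*, 35, 1-15.

Barron, A. R. (1999). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*, 27-52.

Bhattacharya, A. and Dunson, D. B. (2011). Sparse Bayesian infinite factor models. *Biometrika*, 98, 291-306.

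Canale, A. and De Blasi, P. (2017). Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli*, 23, 379-404.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, 2, 1281-1299.

Chakraborty, S. and Dunson, D. (2026). Factor-assisted density estimation: when ambient dimension enables oracle rates. arXiv:2610.20944.

Frolov, K. K. (1976). Upper error bounds for quadrature formulas on function classes. *Doklady Akademii Nauk SSSR*, 231, 818-821.

Ghahramani, Z. and Hinton, G. E. (1996). The EM algorithm for mixtures of factor analyzers. Technical Report CRG-TR-96-1, University of Toronto.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics*, 28, 500-531.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, 29, 1233-1263.

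Lindblad, A. (2023). Designs related through projective and Hopf maps. arXiv:2310.12091.

Naulet, Z. and Rousseau, J. (2016). Tails assumptions and posterior concentration rates for mixtures of Gaussians. arXiv:1608.06536.

Oggier, F., Rekaya, G., Belfiore, J.-C. and Viterbo, E. (2006). Perfect space-time block codes. *IEEE Transactions on Information Theory*, 52, 3885-3902.

Pitman, J. (1996). Random discrete distributions invariant under size-biased permutation. *Advances in Applied Probability*, 28, 525-539.

Reiner, I. (1975). *Maximal Orders*. London: Academic Press.

Sarkar, A., Pati, D., Mallick, B. K. and Carroll, R. J. (2014). Bayesian semiparametric multivariate density deconvolution. arXiv:1404.6462.

Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika*, 100, 623-640.

---

# Supplementary Materials: Proofs of Theoretical Results

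We use three properties of the covariance priors.

* **(P1)** $\Pr\{\lambda_{\min}(\Sigma_k)<1/t\}\le Ce^{-ct}$. Indeed, gamma variables and traces of Wishart matrices have exponential tails, and $\Sigma_k\succeq\Omega$.
* **(P2)** $E\|\Gamma_k\|^b+E\|\Omega\|^b<\infty$ for some $b>0$. Indeed, diagonal inverse Wishart entries are inverse gamma, and each loading is a normal variable divided by the square root of a finite product of independent gamma variables.
* **(P3)** The density of $\Lambda_k$ is at least $c(1+\|\Lambda_k\|)^{-C}$. To see this, restrict the column precisions to $[1,2]$; given them, the entries are independent Student variables. At a matrix with eigenvalues in $[1/t,u]$, where $t,u\ge1$, the inverse Wishart density and the density of the diagonal of $\Omega$ are at least $cu^{-C}e^{-Ct}$.

For $\Sigma,\Sigma'\succeq\lambda I$, differentiation along a segment gives
$$\|\phi_\Sigma(\cdot-\mu)-\phi_{\Sigma'}(\cdot-\mu')\|_1\le C(\lambda^{-1/2}|\mu-\mu'|+\lambda^{-1}\|\Sigma-\Sigma'\|). \tag{S.1}$$
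Writing $f(E)=\int_Ef$, the triangle inequality in $L_2(E)$ gives
$$|f(E)^{1/2}-g(E)^{1/2}|\le h(f,g). \tag{S.2}$$

## S.1 Proof of Lemma 1

In size-biased order, the Dirichlet weights have independent stick-breaking fractions with laws $\mathrm{Beta}(1+\alpha/K,\alpha-j\alpha/K)$, $j<K$ (Pitman, 1996). Each fraction has mean at least $1/(1+\alpha)$. Hence the weight outside the leading components has mean at most $\{\alpha/(1+\alpha)\}^M$. It exceeds $\delta$ with probability at most $\delta^{-1}e^{-cM}$.

Now condition on $(K,\pi)$. Each $\mu_k$ is normal with bounded mean and covariance, also under (2). With (P1), this shows that the first two constraints on the leading components fail with probability at most $CMe^{-cM}$. By (P2), independence and Markov's inequality, the third fails with probability at most $e^{-bC_0M}C^{M+1}$. Taking $C_0$ large proves the first assertion.

Deleting the other components and renormalizing changes $f$ by at most $2\delta$ in $L_1$. Divide the remaining parameters $(\pi_k,\mu_k,\Gamma_k)_k$ and $\Omega$ into cells of side $c\delta/M$. By (S.1), admissible parameters in one cell give densities within $\delta$ of each other.

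The positive integers $\lceil\log(2+\|\Omega\|)\rceil$ and $\lceil\log(2+\|\Gamma_k\|)\rceil$ have sum at most $(C_0+2)M$. There are at most $2^{(C_0+2)M}$ such sequences, and each leaves at most $\exp\{CM\log(M/\delta)\}$ cells. ∎

## S.2 Proof of Lemma 2

**A bound on smoothing.** Suppose that $h^2(f_0,g)\le6\delta$, and that $g$ is the density of a vector with an independent $\mathrm{Normal}(0,s^2)$ summand in the direction of a unit vector $u$. We claim that
$$s\le C\delta^{1/a}. \tag{S.3}$$
Choose a centered ball, of radius $r_0$, with $f_0$-probability at least $3/4$. Its $g$-probability is at least $1/2$ by (S.2), and is at most $r_0/s$. Thus $s\le2r_0$, which proves the claim for $a=\infty$.

Let $a<p$. For $0<t\le s$, the univariate normal density satisfies
$$\phi_{s^2}(x+t)+\phi_{s^2}(x-t)=2e^{-t^2/(2s^2)}\cosh(xt/s^2)\,\phi_{s^2}(x)\ge\phi_{s^2}(x).$$
Take $t=\min(s,t_0)$ for a small fixed $t_0$. Let $E$ be the ball of radius $c_0t$ about $z_0$, where $c_0<1/2$, and let $E'=(E+tu)\cup(E-tu)$. The last display gives $g(E')\ge g(E)$.

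Conditions 1 give $f_0(E)\ge c\,c_0^at^a$ and $f_0(E')\le Cc_0^pt^a$. Since $a<p$, we can fix $c_0$ so that $f_0(E')\le f_0(E)/4$. Applying (S.2) to both sets gives $h(f_0,g)\ge f_0(E)^{1/2}/4$. Hence $t^a\le C\delta$. For small $\delta$ this forces $t=s$, and (S.3) follows.

**Part 1.** Let $g$ be the renormalized leading part of $f$. Then $h^2(f_0,g)\le(1+\sqrt2)^2\delta\le6\delta$. Applying (S.3) with $s^2=1/M$ gives $M\ge c\delta^{-2/a}$. This settles the MIW case.

Under MLFA, (S.3) also gives $s_*=\max_j\sigma_j\le C\delta^{1/a}$. Let $\mathcal S$ be the union, over the leading components, of the slabs
$$\{z:\mathrm{dist}(z,\ \mu_k+\mathrm{range}\,\Lambda_k)\le s_*\ell\}.$$
Then $f(\mathcal S^c)\le\delta+\Pr(\chi^2_p>\ell^2)\le2\delta$. Each slab meets a ball of radius $2R$ in volume at most $CR^q(s_*\ell)^d$.

If $\nu<\infty$, take $R=c_1\delta^{-1/\nu}$ and $\mathcal D=\{R\le|z|\le2R\}$. For a small fixed $c_1$, every subset of $\mathcal D$ with at least half its volume has $f_0$-probability at least $16\delta$. If $\nu=\infty$, take $R$ fixed, and let $\mathcal D\subset\{|z|\le2R\}$ be a set of positive volume on which $f_0\ge c$. The same conclusion holds for small $\delta$.

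Since $4-\sqrt2>1$, inequality (S.2) forces $\mathcal S$ to cover at least half of $\mathcal D$. Therefore $MR^q(s_*\ell)^d\ge cR^p$, which gives $M\ge c\delta^{-d/a-d/\nu}\ell^{-d}$.

**Part 2.** Let $U_1\sim f_1$ and $U_2\sim f_2$ be independent, and put $U=U_1+U_2$. By (S.3) with $a=\infty$, the idiosyncratic variances of both mixtures are bounded. By (S.2),
$$\Pr(|U|\le r_0)\ge1/2,\qquad\Pr(|U|>t)\le C(t^{-\nu}+\delta).$$
By Fubini's theorem, some $x$ satisfies $\Pr(|U_1+x|\le r_0)\ge1/2$. Replace $(U_1,U_2)$ by $(U_1+x,U_2-x)$. Then
$$\Pr(|U_2|>t)\le2\Pr(|U|>t-r_0),\qquad\Pr(|U_1|>t)\le\Pr(|U|>t/2)+\Pr(|U_2|>t/2).$$
Both probabilities are thus at most $C(t^{-\nu}+\delta)$ for $t\ge4r_0$.

Let $\mathcal S_1,\mathcal S_2$ be the correspondingly translated unions of slabs, so that $\Pr(U_i\notin\mathcal S_i)\le2\delta$. Take $R$ and $\mathcal D$ as in Part 1. Let $E$ be the set of points of $\mathcal D$ at distance more than $\ell$ from $\mathcal S_1\cup\mathcal S_2$.

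If $U\in E$, $U_1\in\mathcal S_1$ and $U_2\in\mathcal S_2$, then both $|U_i|$ exceed $\ell$, and one of them is at least $R/2$. By independence, for small $\delta$,
$$\Pr(U\in E)\le4\delta+C(\ell^{-\nu}+\delta)(R^{-\nu}+\delta)\le5\delta.$$
Since $4-\sqrt5>1$, the set $E$ has less than half the volume of $\mathcal D$. The rest is covered by $2M$ slabs of thickness $C\ell$. Hence $MR^q\ell^d\ge cR^p$. ∎

## S.3 Proof of Lemma 3

For every $d\ge1$, there is a full lattice $\mathcal O\subset\mathbb R^{d\times d}$ such that
$$|\det O|\ge1\quad\text{for every nonzero }O\in\mathcal O. \tag{S.4}$$
This is classical. By the Albert-Brauer-Hasse-Noether theorem, there is a central division algebra of dimension $d^2$ over $\mathbb Q$ with local invariants $1/d$ and $-1/d$ at two primes and zero at all other places. Its extension to $\mathbb R$ is $\mathbb R^{d\times d}$. Any order in it is a full lattice. The determinant on this lattice is the reduced norm, which is an integer and vanishes only at zero (Reiner, 1975, Sections 9, 10 and 32).

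For $d=2$, for example, one may take
$$\begin{pmatrix}x_1+x_2\sqrt2&3(x_3+x_4\sqrt2)\\x_3-x_4\sqrt2&x_1-x_2\sqrt2\end{pmatrix},\qquad x\in\mathbb Z^4.$$

Let $\mathcal L$ be the lattice dual to $\mathcal O$ under $\langle A,H\rangle=\mathrm{trace}(A^{\rm T}H)$. Let $v_N$ be the covolume of $\mathcal L/N$. This lattice integrates oscillations of rank one up to frequency nearly $N^d$, although its mesh is only of order $1/N$.

**Lemma 5.** *Let $Q,T\ge1$, $N=T(2Q)^{1/d}$ and $J>d^2$. Let $\psi$ be smooth and supported in a fixed ball. If $H$ has rank at most one and $\|H\|\le Q$, then*
$$\Big|v_N\sum_{A\in\mathcal L/N}\psi(A)e^{i\langle A,H\rangle}-\int\psi(A)e^{i\langle A,H\rangle}dA\Big|\le C_J\|\psi\|_{C^J}\,T^{d^2-J}.$$

*Proof.* By Poisson summation, the difference equals $\sum_{O\ne0}\hat\psi(2\pi NO-H)$, where $\hat\psi(\omega)=\int\psi(A)e^{-i\langle A,\omega\rangle}dA$.

Fix $O\ne0$ and put $\Delta=\|2\pi NO-H\|$. Since $H$ has rank at most one, the largest singular value of $2\pi NO$ is at most $Q+\Delta$, and the others are at most $\Delta$. By (S.4),
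$$(Q+\Delta)\Delta^{d-1}\ge N^d=2QT^d\ge(Q+T)T^{d-1}.$$
Hence $\Delta\ge T$.

By (S.4) again, the points $2\pi NO-H$ are at least one unit apart. Summing the bound $|\hat\psi(\omega)|\le C_J\|\psi\|_{C^J}\|\omega\|^{-J}$ over them proves the lemma. ∎

Now let $d=p-q\ge q$. Up to a permutation of coordinates, every $q$-dimensional subspace is a graph $\{(x,A_1x):x\in\mathbb R^q\}$ with $A_1\in\mathbb R^{d\times q}$. Take a smooth partition of unity subordinate to these finitely many charts. It writes the uniform law as a sum of measures with smooth, nonnegative, compactly supported densities in $A_1$.

In each chart, append $d-q$ further columns, independent of $A_1$ and with a smooth compactly supported probability density. We obtain a measure $\chi(A)dA$ on $\mathbb R^{d\times d}$. The subspace depends only on the first $q$ columns $A_1$ of $A$.

A standard normal vector in that subspace has the form $(x,A_1x)$. Here $x$ has the centered normal density $\rho(x\mid A)$ with precision $I+A_1^{\rm T}A_1\succeq I$. Therefore
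$$\|\chi(\cdot)\rho(x\mid\cdot)\|_{C^J}\le C_Je^{-|x|^2/4}.$$
Let $\bar x\in\mathbb R^d$ be $x$ padded with zeros. The contribution of the chart to the Fourier transform of $E_V\phi_{sI+vP_V}$ at $\xi=(\xi_1,\xi_2)$ is
$$e^{-s|\xi|^2/2}\int e^{i\sqrt v\,\xi_1^{\rm T}x}\Big\{\int\chi(A)\rho(x\mid A)\,e^{i\langle A,\sqrt v\,\xi_2\bar x^{\rm T}\rangle}dA\Big\}dx.$$

Replace $\chi(A)dA$ by the weights $v_N\chi(A)$ on $\mathcal L/N$, taking $Q=RT^2$ in Lemma 5. The number of nonzero weights is at most $CN^{d^2}\le R^dT^{O(1)}$.

The matrix $\sqrt v\,\xi_2\bar x^{\rm T}$ has rank at most one. Its norm is at most $Q$ when $|x|,|\xi|\le T$. In that range, the term in braces changes by at most $C_JT^{d^2-J}e^{-|x|^2/4}$. For all $x$ and $\xi$, it changes by at most $Ce^{-|x|^2/4}$.

Sum over the charts. The change in the Fourier transform is smaller than every power of $1/T$, both in $L_1(d\xi)$ and at $\xi=0$. So the two mixtures are uniformly close, and their total masses are close, to the same order.

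Both mixtures have mass at most $Ce^{-cT^2}$ outside the ball of radius $RT$. Since $R\le T^{1/\eta}$, the volume of that ball is bounded by a fixed power of $T$. Thus the $L_1$ distance is also smaller than every power of $1/T$. Normalizing the weights completes the proof. ∎

## S.4 Proof of Lemma 4

We first write the tail of $e_{a,\nu}$ as a positive mixture of the averages in Lemma 3.

**Lemma 6.** *Let $\nu<\infty$ and $1\le q<p$. There are positive measures $G_1$ on $(0,\infty)$ and $G_2$ on $[1,2]\times[1,\infty)$ such that*
$$e_{a,\nu}=\int\phi_{yI}\,G_1(dy)+\int E_V\phi_{sI+vP_V}\,G_2(ds,dv).$$
*The measure $G_1$ has bounded support and is at most the law of $Y$. Also $G_2(v>R^2)\le CR^{-\nu}$.*

*Proof.* Let $B\sim\mathrm{Beta}\{q/2,(p-q)/2\}$ be independent of $\zeta\sim\phi_I$. The vectors $P_V\zeta$ and $B^{1/2}\zeta$ are spherically symmetric, and both have squared length distributed as $\chi^2_q$. Hence $E_V\phi_{sI+vP_V}=E\phi_{(s+vB)I}$. It suffices to find $G_2$ under which $s+vB$ has a density $k\le g_Y$, with equality for all large arguments.

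The function $y^{\nu/2+1}g_Y(y)$ is analytic in $1/y$ near zero, and is positive there. So, uniformly in $s\in[1,2]$ and for large $x$,
$$g_Y(s+x)=\sum_{j\ge0}b_j(s)x^{-\nu/2-1-j},$$
where $b_0>0$ is constant and $|b_j(s)|\le C^{j+1}$. Define
$$w_s(v)=\sum_{j\ge0}\frac{b_j(s)}{E(B^{\nu/2+j})}\,v^{-\nu/2-1-j}.$$
We have $E(B^{\nu/2+j})\ge c2^{-j}$. Hence there is $y_1\ge1$ such that both series converge absolutely on $[y_1,\infty)$, and $0<w_s(v)\le Cv^{-\nu/2-1}$ there. Termwise integration gives
$$E\{w_s(x/B)/B\}=g_Y(s+x),\qquad x\ge y_1.$$

Take $v_0\ge2(y_1+1)$ and $G_2(ds,dv)=1(v>v_0)\,w_s(v)\,ds\,dv$. For fixed $s$, the product $vB$ then has density
$$k_s(x)=E\{1(x/B>v_0)\,w_s(x/B)/B\},\qquad x>0.$$
This is at most $g_Y(s+x)$ for $x\ge y_1$, with equality for $x>v_0$. The density of $B$ at $u\le1/2$ is at most $Cu^{-1/2}$. So, for $0<x\le y_1+1$,
$$k_s(x)\le C\int_{v_0}^\infty v^{-\nu/2-1}(x/v)^{-1/2}\frac{dv}v\le Cx^{-1/2}v_0^{-(\nu+1)/2}.$$

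Consider $k(y)=\int_1^2k_s(y-s)\,ds$. It vanishes for $y\le1$, is at most $g_Y(y)$ for $y\ge y_1+2$, and equals $g_Y(y)$ for $y>v_0+2$. On $[1,y_1+2]$ it is at most $Cv_0^{-(\nu+1)/2}$, while $g_Y$ is bounded away from zero. A large fixed $v_0$ therefore works, with $G_1(dy)=(g_Y-k)(y)\,dy$. ∎

**Moment matching.** We use the following form of a device of Ghosal and van der Vaart (2001). Let $G$ be a sub-probability measure on a cube of side $L\ge1$ in $\mathbb R^r$, $r\le2$. Let $F_t$ be densities whose derivatives in $t$ of each fixed order have bounded $L_1$ norms. Then $G$ can be replaced by a positive measure with at most $C(LT)^r$ atoms, all in its support, while changing $\int F_t\,G(dt)$ by at most $C\delta$ in $L_1$.

To see this, cut the cube into cells of side $1/T$ and take an integer $J\ge1/\eta$. On each cell, Carathéodory's theorem gives a bounded number of atoms that match all moments of degree below $J$. Taylor's formula bounds the total error by $CT^{-J}\le C\delta$.

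By rescaling, the derivative condition holds for $F_t=\phi_{\sigma^2}(\cdot-\sigma t)$, uniformly in $\sigma$. It also holds for the normal density with variance $e^{t_1}$ on $V^\perp$ and $e^{t_2}$ on $V$, uniformly in $V$, and hence for its average over $V$.

We now construct $g$ under MLFA. The first two steps treat each term $e_{a_j,\nu_j}$ of $f_0$ separately.

**Step 1: centered components.** If $\nu_j<\infty$, apply Lemma 6 with $p-\bar d=\min(q,\lfloor p/2\rfloor)$ in place of $q$. If $\nu_j=\infty$, let $G_2=0$, and let $G_1$ be the law of $Y$ restricted to $(0,T]$. Discard the regions $y<C_1\sigma^2$ and $v>R^2$, where $C_1$ is a large constant. By the choice of $\sigma$ and $R$, the total mass lost is $O(\delta)$.

Match moments in $\log y$, and in $(\log s,\log(s+v))$. The ranges have length $O(\log(1/\delta))$, so $T^{O(1)}$ atoms remain. Apply Lemma 3 to each atom of $G_2$, and then apply the linear part of the affine map that defines the term.

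This gives an approximation with $L_1$ error $O(\delta)$ by at most $R^{\bar d}T^{O(1)}$ centered normal densities. For $C_1$ large, each covariance has its eigenvalues in $[\sigma^2,CR^2]$. Since $d\le\bar d$, its $d$ smallest eigenvalues are at most $CT$. We have used the fact that a fixed nonsingular linear map changes the ordered eigenvalues by bounded factors.

**Step 2: a common thickness.** Factor each of these densities along its principal axes. For each of the $d$ smallest eigenvalues $\lambda$, write
$$\phi_\lambda=\int\phi_{\sigma^2}(\cdot-\sigma t)\,G(dt),\qquad G=\mathrm{Normal}(0,\lambda/\sigma^2-1).$$
Restricting to $|t|\le T/\sigma$ loses mass at most $2e^{-cT}$. Moment matching then leaves at most $CT^2/\sigma$ atoms.

Take the product over these $d$ axes, leaving the other $q$ unchanged. Each density is replaced, with error $O(\delta)$, by at most $(CT^2/\sigma)^d$ components that satisfy property 2.

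Normalize the resulting mixture and average it with its reflection through the origin. Since the centered term is symmetric, the error remains $O(\delta)$. Translate to the center of the term, and combine the terms with their true weights. The result has the same mean as $f_0$, say $\bar z$.

**Step 3: property 3.** Take a $(\sigma/R)$-net of the unit sphere of $\mathbb R^{d+1}$, with at most $C(R/\sigma)^d$ points $u$. Put $V_u=\mathbb R^{q-1}\times\mathrm{span}(u)$. Multiply the existing weights by $1-\delta$. Add equally weighted components of total weight $\delta$, with mean $\bar z$ and covariances $\sigma^2I+R^2P_{V_u}$.

Every $x\in\mathbb R^p$ lies within $\sigma|x|/R$ of some $V_u$. For that $u$,
$$x^{\rm T}(\sigma^2I+R^2P_{V_u})^{-1}x\le2|x|^2/R^2.$$
Taking $x=z-\bar z$ proves property 3.

**The MIW case.** For each term, restrict $Y$ to $[C_1\sigma^2,R^2]$, match moments in $\log y$, normalize, and apply the affine map. This uses $T^{O(1)}$ components. In Step 3, add the single component $\phi_{R^2I}(\cdot-\bar z)$ instead. ∎

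## S.5 Proof of Theorem 1

**Part 1.** Let $M$ be the largest integer strictly below the bound in part 1 of Lemma 2. The Hellinger neighborhood is then disjoint from $\mathcal C(M,\delta)$. Lemma 1 gives the result.

**Part 2.** Take $g$ from Lemma 4, splitting a component if necessary so that $K\ge\alpha$. For a large constant $\kappa$, let $\mathcal N$ be the following event.

* There are $K$ components.
* Each weight, except one that is largest in $g$, exceeds its value in $g$ by an amount in $[0,\delta^\kappa]$.
* Each $\tilde\mu_k$ is within $\delta^\kappa$ of the corresponding mean of $g$.
* The covariance parameters are within $\delta^\kappa$ of those of $g$. Under MLFA, these are the loadings and $\Omega=\sigma^2I$.

Under (2), $g$ has mean zero, so $|\sum_j\pi_j\tilde\mu_j|\le CKT\delta^\kappa$ on $\mathcal N$. Also $\pi_k|\pi|^{-2}\le\sqrt K$. The quantities $K,T,R,1/\sigma$ are bounded by fixed powers of $1/\delta$. So, for large $\kappa$, all means and covariances on $\mathcal N$ are within $\delta^{\kappa/2}$ of those of $g$, under either prior on the means.

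By (S.1), $\|f-f_0\|_1\le C\delta$ on $\mathcal N$ for large $\kappa$. No weight is less than half its value in $g$, the covariances change by at most a factor of two, and the means move by at most $\sigma$. Properties 2 and 3 of Lemma 4 therefore give
$$f(z)\ge\delta^C\exp(-C|z|^2/R^2). \tag{S.5}$$

For $u\ge0$, we have $u\log u-u+1\le C(1+\log_+u)(\sqrt u-1)^2$. Hence
$$\mathrm{KL}(f_0,f)\le Ch^2(f_0,f)+C\int(\sqrt{f_0}-\sqrt f)^2\log_+(f_0/f).$$
Let $E$ be the ball $\{|z|\le R\}$, with balls of radius $\delta\sigma$ about the centers of the terms of $f_0$ removed. Put $\ell=\log(1/\delta)$. On $E$, (S.5) gives $\log_+(f_0/f)\le C\ell$, so this region contributes at most $C\delta\ell$.

Outside $E$, the integrand is at most $f_0(\log_+f_0+C\ell+C|z|^2/R^2)$. The small balls contribute at most $C\ell(\delta\sigma)^{\min(a,p)}\le C\delta\ell$. The region $|z|>R$ contributes at most $C\ell R^{-\nu}\le C\delta\ell$ when $2<\nu<\infty$. When $\nu=\infty$, its contribution is smaller than every power of $\delta$. Thus $\mathrm{KL}(f_0,f)\le C\delta\ell$ on $\mathcal N$.

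Since $\alpha/K\le1$, the Dirichlet density is at least $\Gamma(\alpha)(\alpha/K)^K$. The constraint on each $\tilde\mu_k$ has probability at least $e^{-CT^2}$. Together with (3) and (P3), this gives
$$-\log\Pi(\mathcal N)\le\begin{cases}C(KT^2+\sigma^{-2})&\text{under MLFA},\\CK\sigma^{-2}&\text{under MIW}.\end{cases}$$
Both bounds are at most $\delta^{-\bar\theta}T^{O(1)}$. The exponent $\eta$ in $T=\delta^{-\eta}$ is arbitrarily small, and the factor $C\ell$ in the radius does not affect powers of $\delta$. The result follows. ∎

## S.6 Proofs of Theorems 2 and 3

Let $F$ be the density of one subject's data, with true value $F_0$. Let $L_n$ be the likelihood ratio, and put $D_n=\int L_n\,d\Pi$. In deconvolution, the proxies are a fixed function of $(X_i,\epsilon_{i1},\dots,\epsilon_{im})$, also when a known $S$ is present. Hence
$$\mathrm{KL}(F_0,F)\le\mathrm{KL}(f_{0X},f_X)+m\,\mathrm{KL}(f_{0\epsilon},f_\epsilon).$$
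The analogous inequality holds for the $L_1$ distance between any two models.

We use the following testing result (Ghosal, et al., 2000, Section 7). Suppose that all densities in a set $\mathcal A$ have Hellinger distance at least $r$ from $F_0$, and that $N$ balls of Hellinger radius $r/4$ cover $\mathcal A$. Then some test has type I error at most $Ne^{-cnr^2}$ and type II errors at most $e^{-cnr^2}$. If $nr^2\to\infty$ and $\log N=o(nr^2)$, Markov's inequality gives
$$\int_{\mathcal A}L_n\,d\Pi\le e^{-cnr^2/2}\quad\text{with probability tending to one}. \tag{S.6}$$
We also use the chain rule identity $n\mathcal R_n=-E\log D_n$, valid for direct observations (Barron, 1999).

**Theorem 2, part 1.** We may assume that $\eta<\theta/(1+\theta)$. Put $\delta_n=n^{-1/(1+\theta)}$, so that $n\delta_n=\delta_n^{-\theta}$, and let $M=\lceil n^{1-\eta/2}\delta_n\rceil$.

By Lemma 2, every $f\in\mathcal C(M,n^{-3})\subset\mathcal C(M,\delta_n)$ has $h^2(f_0,f)>\delta_n$ for large $n$. By Lemma 1, (S.6) applies to this set with $r^2=\delta_n$. The integral of $L_n$ over its complement has expectation at most $Cn^3e^{-cM}$.

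So $D_n\le e^{-cM/2}$ with probability tending to one. Since $E\log_+D_n\le ED_n\le1$, we obtain $n\mathcal R_n\ge cM$ for large $n$, as required.

**A lower bound for $D_n$.** In all remaining statements, the true densities belong to the classes $\mathcal G$. Let $\tau=\bar\theta$ in Theorem 2, and $\tau=\max(\theta_X,\theta_\epsilon)$ in Theorem 3, where the barred and unbarred exponents agree. Now put $\delta_n=n^{-1/(1+\tau)}$.

By part 2 of Theorem 1, the set $\mathcal B=\{\mathrm{KL}(F_0,F)\le(m+1)\delta_n\}$ satisfies $-\log\Pi(\mathcal B)\le n^{1+o(1)}\delta_n$. Jensen's inequality gives
$$\log D_n\ge\log\Pi(\mathcal B)+\int\log L_n\,d\Pi(\cdot\mid\mathcal B).$$
Taking expectations proves the bound on $\mathcal R_n$ in part 2 of Theorem 2.

On $\mathcal B$, the negative part of $\log L_n$ has mean at most $(m+1)n\delta_n+1$. Markov's inequality therefore gives, for every $\eta'>0$,
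$$D_n\ge\exp(-n^{1+\eta'}\delta_n)\quad\text{with probability tending to one}. \tag{S.7}$$
Since $E\int_{\mathcal A}L_n\,d\Pi\le\Pi(\mathcal A)$, it follows that
$$\Pi(\mathcal A_n)\le\exp(-n^{1+c}\delta_n)\ \text{for some }c>0\quad\Longrightarrow\quad\Pi(\mathcal A_n\mid\text{data})\to0\ \text{in probability}. \tag{S.8}$$

**Posterior upper bounds.** Take $M=\lceil n^{1+\eta/2}\delta_n\rceil$. By Lemma 1 and (S.8), each unknown mixture lies in $\mathcal C(M,n^{-3})$ a posteriori. The corresponding densities $F$ are covered by $\exp(CM\log n)$ balls of Hellinger radius $Cn^{-3/2}$.

Apply (S.6) with $r^2=n^\eta\delta_n$ to those at distance at least $r$ from $F_0$. Together with (S.7) for $\eta'<\eta$, this shows that $h^2(F_0,F)\le n^\eta\delta_n$ a posteriori. This completes part 2 of Theorem 2.

In part 1 of Theorem 3, $\tau=d/\nu$ under MLFA and $\tau=0$ under MIW. Since $h(f_{0W},f_W)\le h(F_0,F)$, both upper bounds follow.

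**Posterior lower bounds.** Let $f_0$ be a true density whose exponent $\theta$ equals $\tau>0$. By part 1 of Theorem 1, for large $n$,
$$\Pi\{h^2(f_0,f)\le n^{-\eta}\delta_n\}\le\exp(-n^{1+\tau\eta/2}\delta_n).$$
Now (S.8) proves part 3 of Theorem 2 and part 2 of Theorem 3.

Finally, consider part 1 of Theorem 3 under MLFA. Both true densities are $O(|z|^{-p-\nu})$ at infinity, and one has exactly this order. Hence $f_{0W}(z)\asymp|z|^{-p-\nu}$. By part 2 of Lemma 2, the event $h^2(f_{0W},f_W)\le\delta$ forces one of the two mixtures outside $\mathcal C(M,\delta)$, for some $M=\delta^{-d/\nu+o(1)}$. By Lemma 1, this event has prior mass at most $\exp\{-\delta^{-d/\nu+o(1)}\}$. Taking $\delta=n^{-\eta}\delta_n$ and applying (S.8) completes the proof. ∎
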